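\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\diag}{\operatorname{diag}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{result}[theorem]{Result}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The Global Null Is Least Favorable for Shifted Benjamini--Hochberg Procedures in Two-Sided Gaussian Mean Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

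\begin{document}
\maketitle

\begin{abstract}
The shifted Benjamini--Hochberg (BH) procedures of \citet{SarkarZhang2025} and \citet{GhoshSarkar2025,GhoshSarkar2026} control the false discovery rate (FDR) of two-sided Gaussian tests by bounding it with a Bonferroni sum. This paper asks which mean vector makes their FDR largest. First, we show that for $z$-tests the answer is the global null, under every positive definite covariance matrix, provided that no shift exceeds the corresponding conditional variance. The largest FDR lies between the familywise error rate of the first critical constant and $e/(e-1)$ times that rate. One quantile of one null distribution therefore yields a step-up procedure whose worst-case FDR is exactly $\alpha$. Second, we determine the sparse-signal boundary of this procedure. In factor models it is the best boundary attainable by any FDR-controlling method, and under equal correlations $\rho$ it requires $1-\rho$ times the squared signal size that BH requires. Third, when the variances and correlations are all unknown and an independent Wishart matrix is available, we construct a version whose worst-case FDR lies in a prescribed interval, such as $[0.0495,0.05]$, for every covariance matrix. It attains the same boundary with $d+(\log d)^2+O(1)$ degrees of freedom, where $d$ is the number of tests.
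\end{abstract}

\section{Introduction}\label{sec:intro}

The procedure of \citet{BH1995} controls the false discovery rate (FDR) under independence and under positive regression dependence \citep{BY2001}. Correlated two-sided Gaussian tests need not satisfy either condition. For such tests, BH can exceed its level \citep{Dobriban2026}, and by an unbounded factor \citep{Lei2026}. Even its behavior under the global null is only partly understood \citep{Zhang2026}. Valid alternatives include the logarithmic correction (BY) of \citet{BY2001} and the conditional calibration of \citet{FithianLei2022}, which allots a share of the level to each hypothesis separately.

Another alternative is the shifted BH method of \citet{SarkarZhang2025}. It standardizes each statistic by its conditional variance $\tau_i=1-R_i^2$ given the others, where $R_i^2$ is the squared multiple correlation, and applies a linear step-up rule to the resulting shifted $p$-values. \citet{GhoshSarkar2025} derived its validity from a condition now called positive tail dependence under the null (PTDN). \citet{GhoshSarkar2026} then showed that shifted BH can outperform BH when the signals lie on coordinates with relatively small $\tau_i$, and extended it to a covariance matrix estimated from a Wishart sample. In all three papers, the FDR is bounded by a sum of marginal null probabilities, and that sum is set equal to the target level. \citet{Ramdas2026} enlarges the rejection set by reusing the part of the sum that belongs to false null hypotheses.

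The present paper asks what the worst-case FDR of shifted BH actually is, and where it is attained. Under independence, questions of this kind are settled by the monotonicity theorem of \citet[Theorem 5.3]{BY2001}; see also \citet{RoquainVillers2011}. Under dependence, \citet{Finner2007} described the determination of least favorable configurations as an open problem, and resampling methods such as that of \citet{Romano2008} have asymptotic guarantees. The closest finite-sample result is the FDR-linking theorem of \citet{Su2018}. It bounds the FDR by an integral of global-null rejection probabilities over all larger levels, which can cost a factor of order $\log(1/\alpha)$. We make three contributions.

First, we prove that the global null is least favorable for shifted BH under every positive definite covariance matrix. For this procedure, weak control of the FDR thus implies strong control at the same level. To our knowledge, no least favorable configuration was previously known for a BH-type procedure under arbitrary Gaussian dependence. The worst-case FDR is within a factor $e/(e-1)$ of the familywise error rate of the first step, and so can be far below the Bonferroni sum. Calibrating at the global null gives an exact procedure that retains every rejection of shifted BH method 1 (SBH-1) of \citet{SarkarZhang2025}, and none of its critical constants can be raised. We also show that the shift is needed: under equal correlations $\rho$, the property holds in all dimensions precisely for shifts not exceeding $1-\rho$.

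Second, we study power. When the $\tau_i$'s are equal, SBH-1 never rejects more than BH. Exact calibration changes this comparison. We find the signal strength at which the calibrated procedure acquires full power against sparse alternatives, for any correlation matrices whose $\tau_i$'s stay away from zero. In factor models this strength is, up to an additive constant, the least at which any FDR-controlling method can succeed.

Third, we treat an unknown covariance matrix. We combine the lower confidence bounds of \citet{GhoshSarkar2026} with a Monte Carlo calibration that uses a fixed number of Wishart degrees of freedom. The resulting procedure does not require known variances, uses almost all of its level under every covariance matrix, and attains the known-covariance boundary.

The paper proceeds as follows. Section~\ref{sec:machinery} fixes notation and collects supporting results. Section~\ref{sec:lfc} identifies the least favorable configuration, Section~\ref{sec:power} studies power, and Section~\ref{sec:unknown} treats the Wishart setting. Section~\ref{sec:comparison} compares several procedures under equal correlations, and Section~\ref{sec:discussion} discusses limitations and open questions.

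\section{Shifted $p$-values and supporting machinery}\label{sec:machinery}

\subsection{Revisit of shifted BH}

Let $\bs X\sim N_d(\bs\mu,\bs\Sigma)$ with $\bs\Sigma$ positive definite, and write $\bs Z=\bs X-\bs\mu$. We test $H_i:\mu_i=0$ against $\mu_i\ne0$ for $i=1,\ldots,d$, and let $\cI_0=\{i:\mu_i=0\}$. Put $\tau_i=1/(\bs\Sigma^{-1})_{ii}$, and let $\bar\Psi_\nu$ be the survival function of $\chi^2_\nu$. Given shifts $\theta_i>0$, the \emph{shifted $p$-values} are
\[
\tP_i=\bar\Psi_1(X_i^2/\theta_i),\qquad i=1,\ldots,d.
\]
We call the shifts \emph{proper} if $\theta_i\le\tau_i$ for all $i$. When $\bs\Sigma$ is a correlation matrix, the null distribution function of $\tP_i$ is $G_{\theta_i}(u)=\bar\Psi_1\{\theta_i\bar\Psi_1^{-1}(u)\}$.

A step-up procedure is specified by constants $0<\alpha_{i1}\le\cdots\le\alpha_{id}$ for each $i$. It computes
\[
R=\max\big\{r:\#\{i:\tP_i\le\alpha_{ir}\}\ge r\big\}
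\]
and rejects the set $\mc R=\{i:\tP_i\le\alpha_{iR}\}$, with $R=0$ and $\mc R=\emptyset$ if no $r\ge1$ qualifies. The maximality of $R$ gives $|\mc R|=R$. We write $\FDP=|\mc R\cap\cI_0|/\max(R,1)$ and $\FDR(\bs\mu)=\E_{\bs\mu}(\FDP)$.

By \emph{shifted BH} we mean the case $\alpha_{ir}=ru_i$, for constants $u_i>0$. For a correlation matrix, SBH-1 takes $\theta_i=\tau_i$ and a common $u_i=u$ solving $\sum_iG_{\tau_i}(u)=\alpha$. For $J\subseteq\{1,\ldots,d\}$, define
\begin{align*}
\mc S_J&=\big\{\#\{i\in J:\tP_i\le ru_i\}\ge r\text{ for some }r\ge1\big\},\\
\mc M_J&=\big\{\tP_i\le u_i\text{ for some }i\in J\big\}.
\end{align*}
These are the rejection events of a Simes-type test and of a single-step test based on the coordinates in $J$. We omit the subscript when $J=\{1,\ldots,d\}$. For shifted BH, $\FDR(\bs0)=\Prb_{\bs0}(\mc S)$, while $\Prb_{\bs0}(\mc M)$ is the familywise error rate of the first critical constant.

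\subsection{Basic results}

The following lemma restates, in terms of the joint density, the conditional concavity behind the strong form of PTDN in \citet{GhoshSarkar2025,GhoshSarkar2026}. We include its short proof.

\begin{lemma}\label{lem:density}
If the shifts are proper, then for every $\bs\mu$ the vector $(\tP_1,\ldots,\tP_d)$ has a density on $(0,\infty)^d$, vanishing outside the unit cube, that is nonincreasing in each coordinate.
\end{lemma}

\begin{proof}
Let $g$ be the density of $\bs X$ with respect to the reference law $N_d(\bs0,\diag(\bs\theta))$. Since $\partial^2\log g/\partial x_i^2=1/\theta_i-1/\tau_i\ge0$, the function $g$ is convex in each coordinate separately. Its average $\bar g$ over the $2^d$ sign changes is convex and even in each coordinate, hence nondecreasing in each $|x_i|$. Under the reference law, the $\tP_i$'s are independent uniform variables and the signs are independent of them. The required density at $\bs p\in(0,1)^d$ is therefore $\bar g$ evaluated at $|x_i|=\{\theta_i\bar\Psi_1^{-1}(p_i)\}^{1/2}$.
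\end{proof}

We use two classical facts, in which $\xi_1,\xi_2,\ldots$ are independent and uniform on $(0,1)$.

\begin{result}[\citealp{Simes1986}]\label{res:simes}
Let $\xi_{(1)}\le\cdots\le\xi_{(v)}$ be the ordered values of $\xi_1,\ldots,\xi_v$. For $q\in[0,1]$, $\Prb(\xi_{(k)}\le kq/v\text{ for some }k\le v)=q$.
\end{result}

\begin{result}[\citealp{Harris1960,Esary1967}]\label{res:harris}
If $\varphi$ and $h$ are nonnegative measurable functions of $\bs\xi=(\xi_1,\ldots,\xi_v)$, both nonincreasing in each coordinate, then $\E\{\varphi(\bs\xi)h(\bs\xi)\}\ge\E\{\varphi(\bs\xi)\}\,\E\{h(\bs\xi)\}$.
\end{result}

\section{The least favorable configuration}\label{sec:lfc}

\subsection{Weak control implies strong control}

The existing proofs for shifted BH condition on all statistics but one and bound each term of the FDR separately. We condition on the whole rejection set, in the spirit of the reverse-time argument that \citet{Storey2004} use for independent $p$-values. The false discovery proportion is then bounded by the conditional probability of an event that involves only the true nulls.

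\begin{theorem}\label{thm:conditional}
Consider a step-up procedure with proper shifts and $\alpha_{ir}\le ru_i$ for all $i,r$. Let $\bs\mu$ and $J$ be arbitrary, and let $B\neq\emptyset$ satisfy $\Prb_{\bs\mu}(\mc R=B)>0$. With $r=|B|$ and $v=|B\cap J|$,
\begin{equation}\label{eq:conditional}
\Prb_{\bs\mu}(\mc S_J\mid\mc R=B)\ge\frac vr,
\qquad
\Prb_{\bs\mu}(\mc M_J\mid\mc R=B)\ge1-\Big(1-\frac1r\Big)^v .
\end{equation}
\end{theorem}

\begin{proof}
We may assume $v\ge1$. The event $\{\mc R=B\}$ is the intersection of
\[
\{\tP_i\le\alpha_{ir}\text{ for all }i\in B\}
\quad\text{and}\quad
\big\{\#\{j\notin B:\tP_j\le\alpha_{j,r+k}\}<k\text{ for }1\le k\le d-r\big\}.
\]
Indeed, on the first event rank $r$ qualifies, and all members of $B$ are counted at every higher rank. The second event then says exactly that no higher rank qualifies.

The first event is a box in the coordinates of $B$, and the second involves only the other coordinates. Fix those other coordinates. By Lemma~\ref{lem:density}, the joint density is nonincreasing on the box. Apply Result~\ref{res:harris} to the uniform law on the box, and then integrate over the second event. For every bounded nonincreasing $\varphi\ge0$, this gives
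\[
\E_{\bs\mu}\big[\varphi\{(\tP_i)_{i\in B}\}\mid\mc R=B\big]
\ge\E\big[\varphi\{(\alpha_{ir}\xi_i)_{i\in B}\}\big]
\ge\E\big[\varphi\{(ru_i\xi_i)_{i\in B}\}\big].
\]
Take $\varphi$ to be the indicator of $\mc S_{B\cap J}$, which is contained in $\mc S_J$. The right side is the probability that, for some $k$, the $k$th smallest of $v$ independent uniform variables is at most $k/r$. This equals $v/r$ by Result~\ref{res:simes}. Taking the indicator of $\mc M_{B\cap J}$ gives the second inequality.
\end{proof}

The answer to our question follows.

\begin{theorem}\label{thm:lfc}
For shifted BH with proper shifts, every positive definite $\bs\Sigma$ and every $\bs\mu$,
\begin{equation}\label{eq:lfc}
\FDR(\bs\mu)\le\Prb_{\bs0}(\mc S_{\cI_0})\le\FDR(\bs0).
\end{equation}
Moreover,
\begin{equation}\label{eq:sandwich}
\Prb_{\bs0}(\mc M)\le\FDR(\bs0)\le
\min\Big\{\frac{e}{e-1}\,\Prb_{\bs0}(\mc M),\ \sum_{i=1}^d\Prb_{\bs0}(\tP_i\le u_i)\Big\},
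\end{equation}
and $e/(e-1)$ cannot be replaced by a smaller universal constant.
\end{theorem}

\begin{proof}
Take $J=\cI_0$ in the first inequality of \eqref{eq:conditional}, multiply by $\Prb_{\bs\mu}(\mc R=B)$, and sum over nonempty $B$. This gives $\FDR(\bs\mu)\le\Prb_{\bs\mu}(\mc S_{\cI_0})$. The event $\mc S_{\cI_0}$ depends only on $\bs X_{\cI_0}$, which has the same law under $\bs\mu$ as under $\bs0$. Since $\mc S_{\cI_0}\subseteq\mc S$, we obtain \eqref{eq:lfc}.

The lower bound in \eqref{eq:sandwich} holds because $\mc M\subseteq\mc S$. For nonempty $B$, the second inequality of \eqref{eq:conditional}, applied to the full index set and to singletons, gives
\[
\Prb_{\bs0}(\mc M\mid\mc R=B)\ge1-e^{-1},
\qquad
\sum_{i=1}^d\Prb_{\bs0}(\tP_i\le u_i\mid\mc R=B)\ge1 .
\]
Averaging over $B$ as before proves the upper bounds. Finally, for $\bs\Sigma=\bs I_d$, $\theta_i=1$ and $u_i=1/d$, we have $\FDR(\bs0)=1$ and $\Prb_{\bs0}(\mc M)\to1-e^{-1}$ as $d\to\infty$.
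\end{proof}

\begin{remark}
(i) The sum in \eqref{eq:sandwich} is the bound of \citet{SarkarZhang2025}.

(ii) The first inequality in \eqref{eq:lfc} requires only $\alpha_{ir}\le ru_i$. For a correlation matrix, the original BH procedure corresponds to $\theta_i=\tau_i$ and $\alpha_{ir}=G_{\tau_i}^{-1}(r\alpha/d)$. As $G_{\tau_i}^{-1}$ is convex, we may take $u_i=G_{\tau_i}^{-1}(\alpha)/d$. Hence
\[
\FDR_{\mathrm{BH}}\le\Prb_{\bs0}(\mc S_{\cI_0})\le\sum_{i\in\cI_0}G_{\tau_i}\big\{G_{\tau_i}^{-1}(\alpha)/d\big\}.
\]
The second step is \eqref{eq:sandwich} for the subvector $\bs X_{\cI_0}$, for which the shifts remain proper. The right side is the upper bound of \citet{GhoshSarkar2026} for $z$-tests, which the middle term therefore sharpens.

(iii) Normality enters only through Lemma~\ref{lem:density}. Its proof applies whenever $\bs Z$ has a positive, twice differentiable density $f$ with $\partial^2\log f/\partial z_i^2\ge-1/\theta_i$ for all $i$. By mixing, the lemma also holds when $\bs Z$ is the sum of an $N_d(\bs0,\diag(\bs\theta))$ vector and an arbitrary independent vector. Theorems~\ref{thm:conditional} and \ref{thm:lfc} hold in all these location models.
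\end{remark}

\subsection{Exact calibration}

For $\bs x\in\mathbb R^d$, let $p_{(1)}\le\cdots\le p_{(d)}$ be the ordered values of $\bar\Psi_1(x_i^2/\theta_i)$, and put
\[
T_{\bs\theta}(\bs x)=\min_{1\le r\le d}\,p_{(r)}/r .
\]
With a common $u_i=u$, we have $\mc S=\{T_{\bs\theta}(\bs X)\le u\}$. The shifted $p$-values have a positive density on the unit cube, so the distribution function of $T_{\bs\theta}(\bs Z)$ increases continuously and strictly from $0$ to $1$ on $[0,1/d]$.

\begin{definition}\label{def:ncsbh}
(\emph{Null-Calibrated Shifted BH (NCSBH)}). Given $\alpha\in(0,1)$, let $u_\alpha$ be the $\alpha$-quantile of $T_{\bs\tau}(\bs Z)$, where $\bs Z\sim N_d(\bs0,\bs\Sigma)$. Apply shifted BH with shifts $\tau_i$ and critical constants $ru_\alpha$.
\end{definition}

\begin{theorem}\label{thm:exact}
For every positive definite correlation matrix, NCSBH has the following properties.
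\begin{enumerate}
\item[(i)] $\max_{\bs\mu}\FDR(\bs\mu)=\alpha$.
\item[(ii)] It rejects every hypothesis rejected by SBH-1 at level $\alpha$, and it is BH when $\bs\Sigma=\bs I_d$.
\item[(iii)] Any step-up procedure with the same shifts and $\alpha_{ir}\ge ru_\alpha$ for all $i,r$, with at least one strict inequality, has $\FDR(\bs0)>\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from \eqref{eq:lfc}. By \eqref{eq:sandwich}, the constant $u$ of SBH-1 satisfies $\Prb\{T_{\bs\tau}(\bs Z)\le u\}\le\alpha$, so $u\le u_\alpha$. When $\bs\Sigma=\bs I_d$, Result~\ref{res:simes} gives $u_\alpha=\alpha/d$. This proves (ii).

For (iii), write $u=u_\alpha<1/d$ and suppose $\alpha_{ir}>ru$. Consider the event that $ru<\tP_i<\min(\alpha_{ir},1)$, that $r-1$ other shifted $p$-values lie in $((r-1)u,ru)$, and that the rest exceed $du$. It has positive probability. On it the enlarged procedure makes a rejection and NCSBH does not. The enlarged procedure also makes a rejection whenever NCSBH does.
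\end{proof}

\begin{remark}
Simulating $u_\alpha$ does not compromise exactness. Replace it by the $k$th smallest of $m$ independent copies of $T_{\bs\tau}(\bs Z)$. The usual rank argument for Monte Carlo tests \citep{Dwass1957} gives $\FDR(\bs0)=k/(m+1)$, and \eqref{eq:lfc} applies conditionally on the simulated values. Calibrating a Simes-type curve on the joint null law is familiar from confidence bounds for the FDP \citep{Blanchard2020}. Theorem~\ref{thm:lfc} shows that, on the shifted scale, the calibrated curve can itself serve as a step-up boundary at the same level.
\end{remark}

\subsection{Errors of sign}

A two-sided rejection is usually accompanied by a claim about the sign of $\mu_i$. Count the rejection of $H_i$ as an error when $\mu_iX_i\le0$, and let $\FDR_{\mathrm{dir}}(\bs\mu)$ be the expected proportion of such errors among the rejections. The global null remains least favorable under a stronger condition on the shifts. It is met, for example, by the idiosyncratic variances of a factor model.

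\begin{theorem}\label{thm:sign}
If $\bs\Sigma-\diag(\bs\theta)$ is positive semidefinite, then shifted BH satisfies $\FDR_{\mathrm{dir}}(\bs\mu)\le\FDR(\bs0)$ for every $\bs\mu$.
\end{theorem}

\begin{proof}
Write $Z_i=W_i+\sqrt{\theta_i}\,\varepsilon_i$, where the $\varepsilon_i$'s are independent standard normal variables, independent of $\bs W$. We argue conditionally on $\bs W$. Let $F_i$ be the distribution function that $\tP_i$ would have if the conditional mean of $X_i$ were $\min(|W_i|,|\mu_i+W_i|)$. It is concave, by Lemma~\ref{lem:density} with $d=1$. Since $|N(m,\theta_i)|$ increases stochastically with $|m|$, $F_i$ is the smaller of the distribution functions of $\bar\Psi_1(X_i^2/\theta_i)$ and $\bar\Psi_1(Z_i^2/\theta_i)$. Because $\mu_iX_i\le0$ implies $|Z_i|\ge|X_i|$,
\[
\Prb(\mu_iX_i\le0,\ \tP_i\le t)\le F_i(t).
\]
Let $R^{(i)}$ be the number of rejections when $\tP_i$ is replaced by zero. As usual for step-up procedures, $H_i$ is rejected if and only if $\tP_i\le R^{(i)}u_i$, and then $R=R^{(i)}$. Let $R_*$ and $R_*^{(i)}$ be the corresponding counts for independent $p$-values with laws $F_1,\ldots,F_d$. Then $R_*^{(i)}$ is stochastically smaller than $R^{(i)}$, and $F_i(ru_i)/r$ is nonincreasing in $r$. The conditional directional FDR is therefore at most
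\[
\sum_{i=1}^d\E\,\frac{F_i(R^{(i)}u_i)}{R^{(i)}}
\le\sum_{i=1}^d\E\,\frac{F_i(R_*^{(i)}u_i)}{R_*^{(i)}}
=\Prb(R_*\ge1)\le\Prb_{\bs0}(\mc S\mid\bs W).
\]
Averaging over $\bs W$ completes the proof.
\end{proof}

\subsection{Necessity of the shift}

Let $\bs\Sigma_\rho=(1-\rho)\bs I_d+\rho\bs1_d\bs1_d'$, with $0<\rho<1$. Its conditional variances decrease to $1-\rho$ as $d\to\infty$. For shifted BH with a common shift $\theta\in(0,1]$ and a common constant $u$, define
\[
\Gamma(\rho,\theta)=\sup_{d,\,u,\,\bs\mu}\ \FDR(\bs\mu)/\FDR(\bs0).
\]

\begin{theorem}\label{thm:sharp}
If $\theta\le1-\rho$, then $\Gamma(\rho,\theta)=1$. If $\theta>1-\rho$, then $\Gamma(\rho,\theta)\ge\rho/(1-\theta)>1$. In particular, $\Gamma(\rho,1)=\infty$ for the original BH procedure.
\end{theorem}

The proof uses the large-$d$ analysis of \citet{Finner2007}. As in \citet{Dobriban2026} and \citet{Lei2026}, the false nulls serve to move the threshold to an unfavorable place.

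\begin{proof}
The first assertion follows from Theorem~\ref{thm:lfc}. For the second, put
\[
\tau=1-\rho,\qquad \Delta=\theta-\tau,\qquad \kappa=\theta/\Delta>1,\qquad \delta=\Delta/(2\theta\tau),
\]
and let $Q(x)=\bar\Psi_1(x^2/\theta)$ for $x\ge0$. Write $Z_i=W+\sqrt\tau\,\varepsilon_i$ with $W\sim N(0,\rho)$. Given $W=w$, the null $\tP_i$'s are independent with a common distribution function $F_w$, which increases with $|w|$. Completing the square shows that the density of $F_w$ at the point $Q(x)$ is
\begin{equation}\label{eq:lambda}
\lambda_w(x)=h(w)\big\{e^{-\delta(x-\kappa w)^2}+e^{-\delta(x+\kappa w)^2}\big\},
\qquad h(w)=\tfrac12\sqrt{\theta/\tau}\;e^{w^2/(2\Delta)} .
\end{equation}
Fix a large $w_0$, define $q$ by $1/q=h(w_0)(1+2e^{-\delta\kappa^2w_0^2})$, and take $u=q/d$. We let $d\to\infty$ first and $w_0\to\infty$ afterwards.

\emph{The global null.} Condition on $W=w$ with $|w|\le w_0$. From \eqref{eq:lambda} and $F_w\le F_{w_0}$, we have $\sup_tqF_w(t)/t<1$ and $F_w(t)/t\to0$ as $t\to0$. A rejection requires the empirical distribution function of the $\tP_i$'s to reach $t/q$ at some $t=ru$. Fix $t_1>0$. By the Glivenko--Cantelli theorem, the probability that this happens at some $t\ge t_1$ tends to zero. By Result~\ref{res:simes}, applied to the $F_w(\tP_i)$'s, the probability that it happens at some $t<t_1$ is at most $q\sup_{t\le t_1}F_w(t)/t$. Letting $t_1\to0$ shows that the conditional rejection probability tends to zero. Hence
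\begin{equation}\label{eq:nullsize}
\limsup_{d\to\infty}\FDR(\bs0)\le\Prb(|W|>w_0).
\end{equation}

\emph{An alternative.} Put $t_0=Q(\kappa w_0)$ and $\epsilon=t_0/q$. Since $t_0\le e^{-\kappa w_0^2/(2\Delta)}$ and $\kappa>1$, we have $\epsilon\to0$ as $w_0\to\infty$. Let $\lfloor\epsilon d\rfloor$ of the means equal $d$ and the rest equal zero. With probability tending to one, all non-null $\tP_i$'s are below $u$.

Fix $y\in(0,1)$ and $0<v<\Delta\log(1/y)$. Put $t=t_0/(1-y)$ and $w_1=w_0-v/w_0$. The ratio $F_{w_1}(t)/t$ is the average of $\lambda_{w_1}\{Q^{-1}(t\xi)\}$ over $\xi\in(0,1)$, and $Q^{-1}(t\xi)-\kappa w_0\to0$ for each $\xi$ as $w_0\to\infty$. By \eqref{eq:lambda} and bounded convergence,
\[
qF_{w_1}(t)/t\longrightarrow e^{-v/\Delta}>y .
\]
So, for large $w_0$ and all $|w|\ge w_1$,
\[
\epsilon+(1-\epsilon)F_w(t)>\epsilon+yt/q=t/q=\epsilon/(1-y).
\]
Given such a $w$, the law of large numbers shows that rank $\lceil dt/q\rceil$ qualifies with probability tending to one. In that case $\FDP\ge1-\epsilon d/R\ge y$. Therefore
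\[
\liminf_{d\to\infty}\Prb_{\bs\mu}(\FDP\ge y)\ge\Prb(|W|\ge w_1)=\{e^{v/\rho}+o(1)\}\,\Prb(|W|>w_0)
\]
as $w_0\to\infty$. Let $v$ increase to $\Delta\log(1/y)$ and integrate over $y$. Fatou's lemma and \eqref{eq:nullsize} give
\[
\Gamma(\rho,\theta)\ge\int_0^1y^{-\Delta/\rho}\,dy=\frac{\rho}{1-\theta}.\qedhere
\]
\end{proof}

\section{Power against sparse alternatives}\label{sec:power}

Let $d\to\infty$ along correlation matrices with $\min_i\tau_i\ge\tau_*$, for a fixed $\tau_*>0$. Fix $\alpha,\gamma\in(0,1)$, put $\epsilon=d^{-\gamma}$ and $s=d\epsilon$, and let
\begin{equation}\label{eq:sparse}
\mu_i=a_d\sqrt{\tau_i}\,\eta_i,\qquad i=1,\ldots,d,
\end{equation}
where $a_d>0$ and the $\eta_i$'s are independent Bernoulli$(\epsilon)$ variables, independent of $\bs Z$. Expectations now include averaging over $\bs\eta$. The \emph{power} of a procedure is $\Pi=\E|\mc R\setminus\cI_0|/s$. Power $\alpha$ is trivial, since it is achieved by rejecting everything with probability $\alpha$. Define
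\[
\omega_d=\E\max_i\frac{|Z_i|}{\sqrt{\tau_i}},\qquad
b_d=\sqrt{\omega_d^2-2\log s},\qquad
b_d^*=\sqrt{2\log(d/s)} .
\]
The proof below shows that $b_d$ is well defined for large $d$.

\begin{theorem}\label{thm:power}
Under \eqref{eq:sparse}, the following hold.
\begin{enumerate}
\item[(i)] For NCSBH, $\Pi\to1$ if $a_d-b_d\to\infty$, and $\limsup\Pi\le\alpha$ if $a_d-b_d\to-\infty$.
\item[(ii)] If $a_d-b_d^*\to-\infty$, then $\limsup\Pi\le\alpha$ for every sequence of procedures, step-up or not, with FDR at most $\alpha$.
\item[(iii)] Suppose $\bs\Sigma=\bs D+\bs\Lambda\bs\Lambda'$, where $\bs D$ is diagonal with entries $D_i\ge\tau_*$ and $\bs\Lambda$ has a bounded number of columns. Then $b_d=b_d^*+O(1)$, so NCSBH attains the boundary in (ii).
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The cutoffs.} Let $M=\max_i|Z_i|/\sqrt{\tau_i}$. By Lemma~\ref{lem:density} and Result~\ref{res:harris}, $M$ is stochastically larger than the largest absolute value of $d$ independent standard normal variables, whose mean is $\sqrt{2\log d}+o(1)$. Also, the maximum of $2d$ centered, jointly Gaussian variables with variances at most $\sigma^2$ has mean at most $\sigma\sqrt{2\log(2d)}$ and variance at most $\sigma^2$ \citep{Boucheron2013}. Thus
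\begin{equation}\label{eq:max}
\sqrt{2\log d}+o(1)\le\omega_d\le\sqrt{2\log(2d)/\tau_*},\qquad \operatorname{Var}(M)\le1/\tau_* ,
\end{equation}
and both $\omega_d$ and $b_d$ have exact order $\sqrt{\log d}$.

Define $c_r>0$ by $\bar\Psi_1(c_r^2)=ru_\alpha$, so that $c_r$ is the cutoff for $|X_i|/\sqrt{\tau_i}$ at rank $r$. By \eqref{eq:sandwich},
\[
(1-e^{-1})\alpha\le\Prb(M\ge c_1)\le\alpha .
\]
Chebyshev's inequality now gives $c_1=\omega_d+O(1)$. Since $-2\log\bar\Psi_1(x^2)=x^2+O\{\log(2+x)\}$ for $x\ge0$, we have $c_r^2=c_1^2-2\log r+O(\log\log d)$. Consequently,
\begin{equation}\label{eq:cutoff}
c_r=b_d+O(1)\quad\text{whenever $r/s$ is bounded away from $0$ and $\infty$.}
\end{equation}

\emph{Above the boundary.} Let $N_1=\sum_i\eta_i$, so that $N_1/s\to1$ in mean. Put $r=\lceil s/2\rceil$, and let $N$ count the false nulls with $|X_i|/\sqrt{\tau_i}\ge c_r$. Each $Z_i/\sqrt{\tau_i}$ has variance at most $1/\tau_*$. If $a_d-b_d\to\infty$, then \eqref{eq:cutoff} gives $\E(N_1-N)=o(s)$, and so $N/s\to1$ in mean. When $N\ge r$, all $N$ of these hypotheses are rejected. Hence $\Pi\to1$.

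\emph{Below the boundary.} Consider any procedure. Fix $K>2$, and let $E_i=\{i\in\mc R,\ |\mc R|\le Ks\}$. If $|\mc R|>Ks$ and $N_1\le2s$, then $\FDP\ge1-2/K$. So $\Prb(|\mc R|>Ks)\le\FDR/(1-2/K)+o(1)$. As $N_1/s\to1$ in mean, it follows that
\begin{equation}\label{eq:truncate}
\Pi\le\frac{\FDR}{1-2/K}+\frac1d\sum_{i=1}^d\Prb(E_i\mid\eta_i=1)+o(1).
\end{equation}
Since $K$ is arbitrary, it suffices to show that the middle term vanishes. For NCSBH, $E_i$ implies $|X_i|/\sqrt{\tau_i}\ge c_{\lfloor Ks\rfloor}$. By \eqref{eq:cutoff}, the middle term vanishes when $a_d-b_d\to-\infty$. This completes (i).

For (ii), condition on the $\eta_j$'s with $j\ne i$. The laws of $\bs X$ under $\eta_i=1$ and $\eta_i=0$ are Gaussian with the same covariance, at Mahalanobis distance $a_d$. Their likelihood ratio is $\exp(a_dU-a_d^2/2)$, where $U\sim N(a_d\eta_i,1)$. Splitting according to whether $U>b_d^*$, and writing $\bar\Phi$ for the standard normal survival function, we get
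\[
\Prb(E_i\mid\eta_i=1)\le\bar\Phi(b_d^*-a_d)+e^{a_db_d^*-a_d^2/2}\,\Prb(E_i\mid\eta_i=0).
\]
At most $Ks$ of the $E_i$'s occur, so $\sum_i\Prb(E_i\mid\eta_i=0)\le Ks/(1-\epsilon)$. Since $s/d=e^{-(b_d^*)^2/2}$, the middle term of \eqref{eq:truncate} is at most
\[
\bar\Phi(b_d^*-a_d)+\frac K{1-\epsilon}\,e^{-(b_d^*-a_d)^2/2}\longrightarrow0 .
\]

\emph{Factor models.} Write $Z_i=\bs\lambda_i'\bs W+\sqrt{D_i}\,\varepsilon_i$, where $\bs W\sim N_{k_0}(\bs0,\bs I)$ and $\|\bs\lambda_i\|\le1$. Since $\bs\Sigma-\bs D$ is positive semidefinite, $\tau_i\ge D_i$. Hence $M\le\max_i|\varepsilon_i|+\|\bs W\|/\sqrt{\tau_*}$, and $\omega_d\le\sqrt{2\log(2d)}+\sqrt{k_0/\tau_*}$. With \eqref{eq:max}, this gives $b_d^2=(b_d^*)^2+O(\sqrt{\log d})$, which proves (iii).
\end{proof}

\begin{remark}
Under independence, the boundary $b_d^*$ is known in finer detail \citep{Abraham2024}, and (ii) adapts the standard likelihood-ratio argument. It is also known that estimating and removing common factors improves power asymptotically \citep{Fan2012,GhoshChakrabarti2026}. In Theorem~\ref{thm:power} the optimal boundary is reached without estimating the factors, by a rule whose worst-case FDR equals $\alpha$ for every $d$ and $\bs\Sigma$.
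\end{remark}

\section{Unknown covariance matrix}\label{sec:unknown}

We turn to the model
\[
\bs X\sim N_d(\bs\mu,\bs\Sigma),\qquad \bs A\sim W_d(n,\bs\Sigma),\qquad \bs X\perp\bs A,
\]
where $\bs\Sigma$ is an unknown positive definite matrix and $n>d$. The confidence-bound shifted BH procedure of \citet{GhoshSarkar2026} uses simultaneous lower confidence bounds $L_i$ for the $\tau_i$'s as shifts, and charges their failure probability to the level, as in \citet{BergerBoos1994}. It is calibrated through $\sum_iG_{L_i}(u)$. Since $G_{L_i}$ is the conditional null distribution function of $\tP_i$ only when $X_i$ has unit variance, that calibration presupposes known variances. We keep the confidence bounds and replace the calibration. Theorem~\ref{thm:lfc} makes this possible, because the Wishart sample consists of draws from the least favorable distribution.

Write $\bs A=\sum_{l=1}^n\bs Y_l\bs Y_l'$, with the $\bs Y_l$'s independent $N_d(\bs0,\bs\Sigma)$ vectors, independent of $\bs X$. If only $\bs A$ was recorded, one may take the rows of $\bs O\bs A^{1/2}$, where $\bs O$ is drawn independently and uniformly from the $n\times d$ matrices with orthonormal columns; see \citet{Dharamshi2025}. Choose integers $1\le k\le m\le n-d$ and $\beta\in(0,1)$, and put
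\[
\bs A_1=\sum_{l>m}\bs Y_l\bs Y_l',\qquad \nu=n-m-d+1,\qquad
C_i=\frac1{(\bs A_1^{-1})_{ii}},\qquad L_i=\frac{C_i}{\bar\Psi_\nu^{-1}(\beta/d)} .
\]
Since $C_i\sim\tau_i\chi^2_\nu$ \citep{Anderson2003}, the event $\mc E=\{L_i\le\tau_i\text{ for all }i\}$ has probability at least $1-\beta$.

\begin{definition}
(\emph{Wishart-Calibrated Shifted BH (WCSBH)}). Let $\hat u$ be the $k$th smallest of $T_{\bs L}(\bs Y_1),\ldots,T_{\bs L}(\bs Y_m)$. Apply shifted BH to $\bs X$ with shifts $L_i$ and critical constants $r\hat u$.
\end{definition}

\begin{theorem}\label{thm:wishart}
Let $\alpha_0=k/(m+1)$.
\begin{enumerate}
\item[(i)] For every positive definite $\bs\Sigma$, WCSBH satisfies
\[
\alpha_0=\FDR(\bs0)\le\sup_{\bs\mu}\FDR(\bs\mu)\le\alpha_0+(1-\alpha_0)\beta .
\]
\item[(ii)] In the setting of Section~\ref{sec:power}, let $k$, $m$ and $\beta$ be fixed and let $\nu\ge(\log d)^2$. If $a_d-b_d\to\infty$, then the power of WCSBH tends to one.
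\end{enumerate}
\end{theorem}

For example, $m=100$, $k=5$ and $\beta=1/1920$ place the worst-case FDR in $[0.0495,0.05]$ for every $\bs\Sigma$ and every $n\ge d+100$. The rule is unchanged when a coordinate of $\bs X$ and of the $\bs Y_l$'s is rescaled, so the restriction to correlation matrices in (ii) loses nothing.

\begin{proof}
(i) Given $\bs A_1$, the variables $T_{\bs L}(\bs Z),T_{\bs L}(\bs Y_1),\ldots,T_{\bs L}(\bs Y_m)$ are independent with a common continuous law. Hence
\[
\Prb\{T_{\bs L}(\bs Z)\le\hat u\mid\bs A_1\}=\alpha_0,
\]
and $\FDR(\bs0)=\alpha_0$. Now condition on $\bs Y=(\bs Y_1,\ldots,\bs Y_n)$, which fixes $\bs L$ and $\hat u$. On $\mc E$ the shifts are proper, so Theorem~\ref{thm:lfc} gives
\[
\E_{\bs\mu}(\FDP\mid\bs Y)\le\Prb\{T_{\bs L}(\bs Z)\le\hat u\mid\bs Y\}.
\]
Since $\mc E$ depends only on $\bs A_1$, we obtain $\FDR(\bs\mu)\le\alpha_0\Prb(\mc E)+\Prb(\mc E^c)\le\alpha_0+(1-\alpha_0)\beta$.

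(ii) We use the inequality $\Prb(|\chi^2_\nu-\nu|\ge2\sqrt{\nu x}+2x)\le2e^{-x}$ of \citet{LaurentMassart2000}, with $x=2\log d$. It controls all the $C_i$'s, by a union bound, and also the quantile $\bar\Psi_\nu^{-1}(\beta/d)$. Thus, for some deterministic $\zeta=O\{(\log d)^{-1/2}\}$, the event
\[
\mc G=\{|L_i/\tau_i-1|\le\zeta\text{ for all }i\}
\]
has probability tending to one. On $\mc G$ we have $T_{\bs L}\ge T_{(1-\zeta)\bs\tau}$. Fix $K>0$, and put $c=(\omega_d+K)/\sqrt{1-\zeta}$ and $u=\bar\Psi_1(c^2)$. By \eqref{eq:sandwich}, \eqref{eq:max} and Chebyshev's inequality,
\[
\Prb\{T_{(1-\zeta)\bs\tau}(\bs Y_l)\le u\}\le\frac e{e-1}\,\Prb(M\ge\omega_d+K)\le\frac2{\tau_*K^2}.
\]
So the event $\mc G\cap\{\hat u\ge u\}$ has probability at least $1-2m/(\tau_*K^2)-o(1)$, and it is independent of $(\bs X,\bs\eta)$.

On this event, WCSBH makes every rejection of shifted BH with shifts $(1+\zeta)\tau_i$ and constants $ru$. Since $\zeta\omega_d=O(1)$, we have $c=\omega_d+O(1)$. The computation leading to \eqref{eq:cutoff} then shows that the cutoff of the latter procedure for $|X_i|/\sqrt{\tau_i}$ at rank $\lceil s/2\rceil$ is
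\[
\sqrt{1+\zeta}\,\{b_d+O(1)\}=b_d+O(1).
\]
Its power tends to one by the argument above the boundary in Theorem~\ref{thm:power}, which uses only this cutoff. Letting $K\to\infty$ proves (ii).
\end{proof}

\section{Comparisons under equal correlations}\label{sec:comparison}

The model $\bs\Sigma_\rho$, with $\rho\in(0,1)$ fixed, shows how much is lost by Bonferroni calibration. The first cutoff of SBH-1 for $|X_i|$ is the Bonferroni cutoff, which is asymptotic to $\sqrt{2\log d}$, whereas
\[
\max_i|Z_i|=\sqrt{2(1-\rho)\log d}+O_{\Prb}(1).
\]
By Theorem~\ref{thm:lfc}, the FDR of SBH-1 therefore tends to zero as $d\to\infty$, uniformly over all mean vectors. The worst-case FDR of NCSBH stays at $\alpha$.

Table~\ref{tab:boundary} gives the effect on power when about $d^{1-\gamma}$ means equal $\mu$ and the rest are zero, as in \eqref{eq:sparse}. It includes the single-step test based on the exact null law of $\max_i|X_i|$ \citep{WestfallYoung1993}. Each entry is the limit of the squared cutoff for $|X_i|$ at ranks of order $s$, divided by $2\log d$. These limits follow from the normal tail estimate used for \eqref{eq:cutoff}. The proof of Theorem~\ref{thm:power}(i) then applies to each row. If $\mu^2/(2\log d)$ has a limit above the entry, the power tends to one. If the limit is below the entry, \eqref{eq:truncate} shows that the power exceeds the FDR by at most $o(1)$.

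\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Procedure & Critical value of $\mu^2/(2\log d)$ & $\rho=0.8,\ \gamma=0.5$\\
\midrule
SBH-1 & $\rho+(1-\rho)\gamma$ & $0.9$\\
BH and BY & $\gamma$ & $0.5$\\
Single-step maximum test & $1-\rho$ & $0.2$\\
NCSBH (best possible) & $(1-\rho)\gamma$ & $0.1$\\
\bottomrule
\end{tabular}
\caption{Limiting squared signal sizes needed under equal correlations, as $d\to\infty$.}
\label{tab:boundary}
\end{table}

The advantage over BH found by \citet{GhoshSarkar2026} comes from unequal $\tau_i$'s and requires the signals to lie on the favored coordinates. Here all the $\tau_i$'s are equal and the signals are placed at random. The advantage comes from the joint null law, which a sum of marginal probabilities does not use.

\section{Discussion}\label{sec:discussion}

Shifting by the conditional variance was introduced to make each term of the FDR bounded by a marginal probability. We have shown that it also makes the global null least favorable. FDR control over all mean vectors is thereby reduced to calibrating one test of one simple hypothesis. This can be done by simulation when the covariance matrix is known, and from a fixed number of null replicates when it is not.

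Exact calibration does not make shifted BH uniformly preferable to other methods. Suppose that all $\tau_i$'s equal $\tau<1$ but $\E\max_i|Z_i|\sim\sqrt{2\log d}$, as for independent pairs of correlated statistics. Theorem~\ref{thm:power} then gives the critical value $1-\tau+\tau\gamma$ for $\mu^2/(2\log d)$. This is the same as for SBH-1 and larger than the value $\gamma$ for BY. The large gains occur when dependence substantially reduces the maximum of the null statistics.

Three questions are left open. We do not know whether Theorem~\ref{thm:sign} holds for all proper shifts. Theorem~\ref{thm:sharp} gives only a lower bound on the cost of an improper shift, and an upper bound valid for all covariance matrices could help under local dependence. Finally, our treatment of unknown variances reserves a probability $\beta$ for the confidence bounds. We have not identified an exact least favorable configuration for the shifted $t$-tests of \citet{GhoshSarkar2025}.

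\begin{thebibliography}{99}

\bibitem[Abraham et~al.(2024)]{Abraham2024}
Abraham, K., Castillo, I., and Roquain, E. (2024). Sharp multiple testing boundary for sparse sequences. \emph{Annals of Statistics}, 52:1564--1591.

\bibitem[Anderson(2003)]{Anderson2003}
Anderson, T.~W. (2003). \emph{An Introduction to Multivariate Statistical Analysis}, 3rd edition. Wiley.

\bibitem[Benjamini and Hochberg(1995)]{BH1995}
Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{Journal of the Royal Statistical Society B}, 57:289--300.

\bibitem[Benjamini and Yekutieli(2001)]{BY2001}
Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Annals of Statistics}, 29:1165--1188.

\bibitem[Berger and Boos(1994)]{BergerBoos1994}
Berger, R.~L. and Boos, D.~D. (1994). $P$ values maximized over a confidence set for the nuisance parameter. \emph{Journal of the American Statistical Association}, 89:1012--1016.

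\bibitem[Blanchard et~al.(2020)]{Blanchard2020}
Blanchard, G., Neuvial, P., and Roquain, E. (2020). Post hoc confidence bounds on false positives using reference families. \emph{Annals of Statistics}, 48:1281--1303.

\bibitem[Boucheron et~al.(2013)]{Boucheron2013}
Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Dharamshi et~al.(2025)]{Dharamshi2025}
Dharamshi, A., Neufeld, A., Gao, L.~L., Witten, D., and Bien, J. (2025). Thinning a Wishart random matrix. Preprint.

\bibitem[Dobriban(2026)]{Dobriban2026}
Dobriban, E. (2026). The Benjamini--Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.

\bibitem[Dwass(1957)]{Dwass1957}
Dwass, M. (1957). Modified randomization tests for nonparametric hypotheses. \emph{Annals of Mathematical Statistics}, 28:181--187.

\bibitem[Esary et~al.(1967)]{Esary1967}
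Esary, J.~D., Proschan, F., and Walkup, D.~W. (1967). Association of random variables, with applications. \emph{Annals of Mathematical Statistics}, 38:1466--1474.

\bibitem[Fan et~al.(2012)]{Fan2012}
Fan, J., Han, X., and Gu, W. (2012). Estimating false discovery proportion under arbitrary covariance dependence. \emph{Journal of the American Statistical Association}, 107:1019--1035.

\bibitem[Finner et~al.(2007)]{Finner2007}
Finner, H., Dickhaus, T., and Roters, M. (2007). Dependency and false discovery rate: asymptotics. \emph{Annals of Statistics}, 35:1432--1455.

\bibitem[Fithian and Lei(2022)]{FithianLei2022}
Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. \emph{Annals of Statistics}, 50:3091--3118.

\bibitem[Ghosh and Sarkar(2025)]{GhoshSarkar2025}
Ghosh, D. and Sarkar, S.~K. (2025). Dependence-aware false discovery rate control in two-sided Gaussian mean testing. arXiv:2511.19960.

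\bibitem[Ghosh and Sarkar(2026)]{GhoshSarkar2026}
Ghosh, D. and Sarkar, S.~K. (2026). Further results on controlling the false discovery rate in two-sided Gaussian mean testing. arXiv:2608.21267.

\bibitem[Ghosh and Chakrabarti(2026)]{GhoshChakrabarti2026}
Ghosh, P. and Chakrabarti, A. (2026). Asymptotic Bayes optimality of sparse multiple testing procedures under one-factor dependence. arXiv:2611.13928.

\bibitem[Harris(1960)]{Harris1960}
Harris, T.~E. (1960). A lower bound for the critical probability in a certain percolation process. \emph{Proceedings of the Cambridge Philosophical Society}, 56:13--20.

\bibitem[Laurent and Massart(2000)]{LaurentMassart2000}
Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Annals of Statistics}, 28:1302--1338.

\bibitem[Lei(2026)]{Lei2026}
Lei, L. (2026). How much can Gaussian dependence inflate the Benjamini--Hochberg procedure's FDR? arXiv:2607.14812.

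\bibitem[Ramdas(2026)]{Ramdas2026}
Ramdas, A. (2026). Anchored multiple testing: a transparent use of e-closure to improve FDR procedures. arXiv:2610.11279.

\bibitem[Romano et~al.(2008)]{Romano2008}
Romano, J.~P., Shaikh, A.~M., and Wolf, M. (2008). Control of the false discovery rate under dependence using the bootstrap and subsampling. \emph{TEST}, 17:417--442.

\bibitem[Roquain and Villers(2011)]{RoquainVillers2011}
Roquain, E. and Villers, F. (2011). Exact calculations for false discovery proportion with application to least favorable configurations. \emph{Annals of Statistics}, 39:584--612.

\bibitem[Sarkar and Zhang(2025)]{SarkarZhang2025}
Sarkar, S.~K. and Zhang, S. (2025). Shifted BH methods for controlling false discovery rate in multiple testing of the means of correlated normals against two-sided alternatives. \emph{Journal of Statistical Planning and Inference}, 236:106238.

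\bibitem[Simes(1986)]{Simes1986}
Simes, R.~J. (1986). An improved Bonferroni procedure for multiple tests of significance. \emph{Biometrika}, 73:751--754.

\bibitem[Storey et~al.(2004)]{Storey2004}
Storey, J.~D., Taylor, J.~E., and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. \emph{Journal of the Royal Statistical Society B}, 66:187--205.

\bibitem[Su(2018)]{Su2018}
Su, W.~J. (2018). The FDR-linking theorem. arXiv:1812.08965.

\bibitem[Westfall and Young(1993)]{WestfallYoung1993}
Westfall, P.~H. and Young, S.~S. (1993). \emph{Resampling-Based Multiple Testing}. Wiley.

\bibitem[Zhang(2026)]{Zhang2026}
Zhang, X. (2026). Exact Simes inequalities for two-sided Gaussian tests. arXiv:2611.02513.

\end{thebibliography}

\end{document}
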